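# When Does Pooling Pay? A Sharp Break-Even Ceiling on the Value of Shared Truck Capacity under Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shippers that commit truck capacity in advance can contract separately or share one pool. This study determines how much sharing can reduce worst-case cost in the robust model of Karbassi Yazdi, Durán and Derpich when each shipper has its own integer uncertainty budget. Capacity is continuous, unit costs are common, and there is no compulsory reserve. Two shippers never gain, whatever their seasonal profiles, and total unimodularity characterises the larger groups that never gain. Under that model's plateau condition, and for a common budget $1\le\Gamma\le\Gamma^*$, the supremum of the share of the uncertainty premium saved by pooling is found exactly for every real break-even budget $\Gamma^*$. For integer $\Gamma^*=n$, it equals $\binom n\Gamma(\Gamma/n)^\Gamma(1-\Gamma/n)^{n-\Gamma+1}$. This ceiling vanishes at break-even and improves on the bounds implied by known correlation gaps. With $m\ge3$ shippers, the supremum has order $\min\{\sqrt m,\sqrt\nu,\nu\}/\Gamma$, where $\nu=\min\{\Gamma,\Gamma^*-\Gamma\}$. The demand–capacity counterpart of the original model, previously observed to be tight numerically, is also proved exact for all integer budgets.

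**Keywords:** robust optimisation; budgeted uncertainty; capacity pooling; correlation gap; unequal-probability sampling

**MSC:** 90C17; 90B06; 90C27; 60E15

## 1. Introduction

Truck capacity on a freight corridor is often contracted before monthly demand is known. Karbassi Yazdi, Durán and Derpich [1] model this decision with budgeted uncertainty [2], so that at most $\Gamma$ months reach their worst-case demand. They show that the continuous model moves from low to high protection at a break-even budget $\Gamma^*$, the sum of the monthly critical shortage probabilities. Their model has a single demand stream, although the freight comes from several product groups.

Suppose instead that each group, or *shipper*, has its own seasonal deviations and its own budget. Sharing capacity looks attractive because one shipper's idle trucks can carry another's excess freight. However, separate budgets do not prevent the shippers from peaking together. It is therefore unclear whether sharing reduces worst-case cost at all.

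This leads to three research questions:

**RQ1:** Which groups of shippers can gain from pooling?

**RQ2:** How large can the gain be, and how does it depend on $\Gamma^*$?

**RQ3:** How does the attainable gain grow with the number of shippers?

Under the assumptions of Section 3.1, three contributions are made.

First, the gain is shown to equal the error of the compact dual counterpart, and the groups that never gain are characterised (RQ1). They include every pair of shippers.

Second, under the plateau condition, the exact ceiling on the relative gain is obtained for each common budget up to $\Gamma^*$ (RQ2). This is the main result. The ceiling depends on the cost data only through $\Gamma^*$.

Third, in the same regime, the largest relative gain for $m\ge3$ shippers is determined up to an absolute constant (RQ3).

Section 2 reviews earlier work, and Section 3 states the models and propositions. Section 4 gives examples, Section 5 discusses implications, and Section 6 concludes. Appendix A contains the proofs.

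## 2. Literature Review

### 2.1. Pooling and Robust Counterparts

Eppen [3] established the square-root benefit of pooling independent normal demands, and Govindarajan et al. [4] studied pooling when only moments are known. In these models, the benefit comes from information about dependence between demands. No such information is assumed here.

Ardestani-Jaafari and Delage [5] give exactness conditions for robust sums of piecewise-linear functions under a budgeted set. For two separate budgets, the compact counterpart in [1] is presented as an upper bound and found to be tight in the reported instances. The link between exact prices and unimodularity is familiar from markets with indivisible goods [6,7], and Propositions 2 and 3 adapt that principle.

### 2.2. Correlation Gaps and Sampling

The correlation gap [8] compares an independent random set with the best random set having the same marginals. For the function $\min\{\Gamma,|A|\}$, Yan [9] obtained the relative loss $e^{-\Gamma}\Gamma^\Gamma/\Gamma!$. The same constant governs maximum multi-coverage [10]. Kashaev and Santiago [11] give the sharp binomial expression for a ground set of $T$ elements. Combined with Proposition 1 below, these results already bound the pooling gain.

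The present ceiling replaces $T$ by $\Gamma^*$, which may be much smaller and need not be an integer. For $\Gamma=1$ and integer $\Gamma^*$, it reduces to the classical constant of Cornuéjols, Fisher and Nemhauser [12]. The proof combines Tillé's elimination procedure [13], stable polynomials [14,15] and the comparison of Bernoulli sums [16,17]. Non-integer $\Gamma^*$ requires an additional estimate on polynomial roots. The dependence on $m$ uses standard methods of discrepancy theory [18].

### 2.3. Comparison of Related Studies

Table 1 compares the bounds, using the function $\beta$ of Equation (6).

**Table 1.** Relative losses in related results.

| Ref. | Setting | Loss |
|---|---|---|
| [9,10] | Any number of elements | $e^{-\Gamma}\Gamma^\Gamma/\Gamma!$ |
| [11] | $T$ independently selected elements | $\beta(\Gamma,T)$ |
| [12] | $\Gamma=1$; integer total mass $n$ | $\beta(1,n)$ |
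| This study | Real total mass $\Gamma^*\ge\Gamma$ | $\beta(\Gamma,\Gamma^*)$, sharp |

## 3. Methodology

### 3.1. Modelling Assumptions

**A1—Demand.** There are $m$ shippers and a set of months $\mathcal T=\{1,\dots,T\}$. Shipper $i$ has demand $\bar d_{it}+\hat d_{it}z_{it}$, where $\hat d_{it}\ge0$, $z_i\in[0,1]^T$ and $\sum_tz_{it}\le\Gamma_i$. Budgets are non-negative integers. No constraint links different shippers.

**A2—Costs.** As in [1], a tonne of capacity costs $c_t$, a tonne served costs $a_t$, a tonne unserved costs $b$, and an idle tonne costs $h$. With demand $d$ and capacity $C$, the monthly cost is therefore

$$k_tC+\alpha_td+\kappa_t(d-C)^+,\qquad k_t=c_t+h,\quad \alpha_t=a_t-h,\quad \kappa_t=b-\alpha_t .$$

These coefficients are common to all shippers and satisfy $\alpha_t\ge0$ and $0<k_t<\kappa_t$. Set

$$p_t=k_t/\kappa_t,\qquad \Gamma^*=\sum_tp_t .$$

**A3—Capacity.** Capacity is continuous, is fixed in advance and covers nominal demand. This is the continuous relaxation of [1] with reserve $r=0$.

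Some results also use the *plateau condition* of [1], in its weak form:

$$\max_t\alpha_t\hat d_{it}\le\min_t b\,\hat d_{it}.\tag{P}$$

It holds automatically when $\alpha=0$. Write $\Delta_i=\max_t\alpha_t\hat d_{it}-\min_t\alpha_t\hat d_{it}$ and $x(P)=\sum_{t\in P}x_t$.

### 3.2. Separate and Pooled Capacity Models

Let $y_t$ be capacity above total nominal demand, and let $e_t(z)=\sum_i\hat d_{it}z_{it}$. Nominal cost is unaffected by pooling. The remaining worst-case cost, called the *uncertainty premium*, is

$$R=\min_{y\ge0}\ \max_z\ \sum_t\big[k_ty_t+\alpha_te_t(z)+\kappa_t(e_t(z)-y_t)^+\big].\tag{1}$$

Let $R_i$ be the premium of shipper $i$ alone. The *pooling gain* is $G=\sum_iR_i-R$. The *relative gain* is $G/\sum_iR_i$ whenever the denominator is positive.

Pricing each budget, as in [1], gives the compact counterpart

$$R^c=\min_{y,\lambda\ge0}\ \sum_i\Gamma_i\lambda_i+\sum_t\ \max_{z_{\cdot t}\in\{0,1\}^m}\Big[k_ty_t+\alpha_te_t(z)+\kappa_t(e_t(z)-y_t)^+-\sum_i\lambda_iz_{it}\Big].\tag{2}$$

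For a level $\lambda\ge0$ and $x\in[0,1]^T$, define

$$P_i(\lambda)=\{t:\alpha_t\hat d_{it}\le\lambda<b\hat d_{it}\},\qquad N_i(\lambda,x)=|\{t:\alpha_t\hat d_{it}>\lambda\}|+x(P_i(\lambda)),\tag{3}$$

$$\Phi_i(x)=\int_0^\infty\min\{\Gamma_i,N_i(\lambda,x)\}\,d\lambda .\tag{4}$$

Sets are identified with their indicator vectors. A *lottery* is a random set $A\subseteq\mathcal T$ with $\Pr(t\in A)=p_t$ for all $t$. It can be read as a random set of shortage months.

**Proposition 1 (Representation of the gain).** *One has $R_i=\Phi_i(p)$ and $R^c=\sum_iR_i$. Moreover, $R$ is the maximum of $\mathbb E\sum_i\Phi_i(A)$ over lotteries. Hence*

$$G=R^c-R=\min_{\text{lotteries}}\sum_i\int_0^\infty\Big[\min\{\Gamma_i,\mathbb EN_i(\lambda,A)\}-\mathbb E\min\{\Gamma_i,N_i(\lambda,A)\}\Big]d\lambda .\tag{5}$$

Every integrand is non-negative by Jensen's inequality. Pooling pays exactly when no single lottery is a worst case for all shippers.

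### 3.3. Groups That Cannot Gain

A *selection matrix* is an $m\times T$ matrix whose $i$th row is the indicator of $P_i(\lambda_i)$ for some $\lambda_i\ge0$. A matrix is *totally unimodular* if all its square submatrices have determinant $0$ or $\pm1$.

**Proposition 2 (No-gain criterion).** *Fix $\alpha$, $b$ and $\hat d$. Then $G=0$ for all $p\in(0,1)^T$ and all integer budgets if and only if every selection matrix is totally unimodular. Furthermore, $G=0$ in each of the following cases:*

*(a) $m=2$;*

*(b) at most two shippers have $\Gamma_i<\Gamma^*$, and all others have $\Delta_i=0$;*

*(c) every shipper satisfies (P), has $\Gamma_i\le\Gamma^*$, and has a single-peaked profile $t\mapsto\hat d_{it}$, meaning non-decreasing and then non-increasing.*

Exactness also holds when the second source of uncertainty is a capacity loss. In Model M1-DC of [1], demand is $\bar d_t+\hat d_tz_t$ and usable capacity is $(1-\hat\rho w_t)C_t$, with $0\le\hat\rho\le1$. The vectors $z,w\in[0,1]^T$ have separate budgets $\Gamma_d$ and $\Gamma_c$. The compact counterpart, Equation (25) of [1], dualises the linear relaxation over the four monthly states.

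**Proposition 3 (Exactness of M1-DC).** *For all integer $\Gamma_d,\Gamma_c$ and every capacity plan, this counterpart equals the true worst-case cost.*

### 3.4. The Pooling Ceiling

Write $\Gamma^*=n+\theta$ with $n$ an integer and $0\le\theta<1$. Let $Y(q)$ be the sum of independent $\mathrm{Binomial}(n,q)$ and $\mathrm{Bernoulli}(\theta q)$ variables. For integers $1\le\Gamma\le\Gamma^*$, define

$$\beta(\Gamma,\Gamma^*)=\frac1\Gamma\,\mathbb E\big(\Gamma-Y(\Gamma/\Gamma^*)\big)^+.\tag{6}$$

For $\theta=0$, de Moivre's formula for the binomial mean deviation gives the expression in the abstract.

**Proposition 4 (Exact pooling ceiling).**

*(a) If all budgets are positive and every shipper with $\Gamma_i\le\Gamma^*$ satisfies (P), then*

$$G\le\sum_{i:\,\Gamma_i\le\Gamma^*}\beta(\Gamma_i,\Gamma^*)R_i+\frac{\sqrt{\lceil\Gamma^*\rceil}}4\sum_{i:\,\Gamma_i>\Gamma^*}\Delta_i .\tag{7}$$

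*(b) Fix a real $\Gamma^*$ and a common integer budget $1\le\Gamma\le\Gamma^*$. Over all instances satisfying (P), with any horizon and any number of shippers, the supremum of the relative gain is exactly $\beta(\Gamma,\Gamma^*)$.*

*(c) The ceiling is zero at $\Gamma^*=\Gamma$, is non-decreasing in $\Gamma^*$, and tends to $e^{-\Gamma}\Gamma^\Gamma/\Gamma!$ as $\Gamma^*\to\infty$.*

The upper bound comes from a single lottery that depends only on the costs.

**Proposition 5 (Universal lottery).** *For every $p\in(0,1)^T$, there is a lottery with $|A|\le\lceil\Gamma^*\rceil$ such that, for every $P\subseteq\mathcal T$ and every convex $\varphi$,*

$$\mathbb E\,\varphi(|A\cap P|)\le\mathbb E\,\varphi\big(Y(p(P)/\Gamma^*)\big).\tag{8}$$

### 3.5. The Number of Shippers

Let $S_m(\Gamma,\Gamma^*)$ be the supremum in Proposition 4(b) restricted to $m$ shippers. Proposition 2 gives $S_2=0$.

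**Proposition 6 (Growth and saturation).** *Let $m\ge3$, $1\le\Gamma<\Gamma^*$ and $\nu=\min\{\Gamma,\Gamma^*-\Gamma\}$. Then*

$$\frac{\min\{\sqrt m,\sqrt\nu,\nu\}}{600\,\Gamma}\le S_m(\Gamma,\Gamma^*)\le\frac{\min\{\sqrt m,\sqrt\nu,\nu\}}{\Gamma}.\tag{9}$$

## 4. Results

### 4.1. Three Shippers Can Gain

Take three months with $\alpha=0$, $b=1$ and $k_t=1/2$. Each of three shippers has budget one, and shipper $i$ can surge by one tonne in either month other than $i$. The separate premiums total $3$.

A pool holding one extra tonne per month pays $3/2$ for capacity. No month is open to all three surges, so at most one tonne goes unserved. The pooled premium is therefore at most $5/2$, although no pair of these shippers gains anything.

More generally, let months be the vertices of a graph and shippers its edges, with the same costs. An edge has no endpoint in a lottery exactly as often as it has both. By (5), $G$ is half the least expected number of uncut edges. Choosing either side of a maximum cut with equal probability gives $G=(m-\mathrm{maxcut})/2$. Computing $G$ is thus NP-hard.

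### 4.2. Ceilings for the Corridor Calibration

Table 2 evaluates (6) at four break-even budgets reported in Table 20 of [1].

**Table 2.** Ceiling on the relative gain under (P), in percent.

| Case | $\Gamma=1$ | $\Gamma=2$ | $\Gamma=3$ |
|---|---|---|---|
| $\Gamma^*=1.37$ | 19.7 | – | – |
| $\Gamma^*=1.92$ (baseline) | 25.0 | – | – |
| $\Gamma^*=2.48$ | 28.7 | 12.6 | – |
| $\Gamma^*=3.91$ | 31.6 | 18.7 | 10.5 |
| Bound from [11], $T=12$ | 35.2 | 24.7 | 19.4 |
| Bound from [9,10] | 36.8 | 27.1 | 22.4 |

Note: A dash means $\Gamma>\Gamma^*$. Only the second term of (7) then remains, and it vanishes when all $\Delta_i=0$. The entries are bounds, not estimates for the corridor.

## 5. Discussion and Managerial Implications

### 5.1. Theoretical Implications

The break-even budget has a second role. Besides locating the switch to high protection, it acts as the effective number of trials in the binomial law that limits pooling.

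The argument also refines the linear-programming guarantee of [10]. Maximum $\ell$-multi-coverage maximises $\sum_e\min\{\ell,|A\cap P_e|\}$ over sets with $|A|=n$. Its standard relaxation replaces $A$ by $x\in[0,1]^T$ with $x(\mathcal T)=n$. Proposition 5 extends to such $x$ by compactness and yields sets of size exactly $n$. For $1\le\ell\le n$, inequality (A4) and the subsequent example show that the worst ratio of the integer optimum to the relaxed optimum is exactly $1-\beta(\ell,n)$.

### 5.2. Managerial Insights

**Insight 1—Pairwise assessments miss the gain.** Under A1–A3, every bilateral comparison reports zero worst-case savings, even when a larger group would save.

**Insight 2—The compact counterpart cannot value a pool.** Formulation (2) always returns the sum of the separate premiums.

**Insight 3—The gain comes from shippers below break-even.** When all $\Delta_i=0$, pooling pays only if at least three shippers have budgets strictly below $\Gamma^*$.

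## 6. Conclusions, Limitations, and Future Research

### 6.1. Conclusions

In the model studied, pooling needs at least three shippers to reduce worst-case cost. Under the plateau condition and a common budget up to break-even, its relative value has the exact ceiling $\beta(\Gamma,\Gamma^*)$. The attainable value grows like $\sqrt m$ until it saturates.

### 6.2. Limitations

The results concern worst-case cost and do not limit savings in expected cost. Compulsory reserves, indivisible trips, unequal shortage penalties and constraints linking shippers can create other gains. The examples approaching the ceiling use $\alpha=0$, long horizons and many shippers, so the ceiling need not be attained within twelve months.

### 6.3. Future Research

The exact value of $S_m$ for finite $m\ge3$ remains open, as does the sharp form of the second term in (7).

## Appendix A. Proofs of Propositions 1–6

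Two facts from [19] (Chapter 19) are used. A matrix is totally unimodular if and only if every subset of its rows can be signed so that the signed sum has entries in $\{-1,0,1\}$ (the Ghouila-Houri criterion). A $0/1$ matrix whose rows are indicators of intervals is totally unimodular.

**Proof of Proposition 1.**

*Step 1 (the counterpart separates).* Put $U_t=\sum_i(\alpha_t\hat d_{it}-\lambda_i)^+$ and $V_t=\sum_i(b\hat d_{it}-\lambda_i)^+\ge U_t$. The monthly maximum in (2) equals $k_ty_t+\max\{U_t,V_t-\kappa_ty_t\}$. Its minimum over $y_t\ge0$ is $(1-p_t)U_t+p_tV_t$. Since

$$N_i(\lambda,x)=\sum_t\big[(1-x_t)\mathbf 1\{\alpha_t\hat d_{it}>\lambda\}+x_t\mathbf 1\{b\hat d_{it}>\lambda\}\big]\tag{A1}$$

is non-increasing in $\lambda$,

$$R^c=\sum_i\min_{\lambda_i\ge0}\Big\{\Gamma_i\lambda_i+\int_{\lambda_i}^\infty N_i(\lambda,p)\,d\lambda\Big\}=\sum_i\Phi_i(p).$$

For one shipper, convexity and the integer budget make a binary $z$ optimal in (1). The adversary then collects the $\Gamma_i$ largest monthly cost increments $\delta_t\ge0$. Their sum is $\min_{\lambda\ge0}\{\Gamma_i\lambda+\sum_t(\delta_t-\lambda)^+\}$. Thus (2) is exact for one shipper, and $R_i=\Phi_i(p)$.

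*Step 2 (the pooled premium).* Write $\sum_t\kappa_t(e_t-y_t)^+=\max_A\sum_{t\in A}\kappa_t(e_t-y_t)$. For fixed $A$, the maximisation over $z$ separates by shipper. Shipper $i$ contributes the sum of the $\Gamma_i$ largest numbers $(\alpha_t+\kappa_t\mathbf 1\{t\in A\})\hat d_{it}$, which is $\Phi_i(A)$. Therefore

$$R=\min_{y\ge0}\max_A\Big\{\sum_i\Phi_i(A)+\sum_t\kappa_ty_t\big(p_t-\mathbf 1\{t\in A\}\big)\Big\}.$$

By linear-programming duality, this is the maximum of $\mathbb E\sum_i\Phi_i(A)$ subject to $\Pr(t\in A)\le p_t$. Each $\Phi_i$ is non-decreasing, so equality may be imposed. □

Formula (5) defines $G$ on the closed cube $[0,1]^T$. This extension is continuous in $p$, because $R$ is the value of a feasible, bounded linear programme with right-hand side $p$.

*Reduction under the plateau condition.* Put $L_i(\lambda)=\{t:b\hat d_{it}>\lambda\}$, and let $\Phi_i^0(x)=\int_0^\infty\min\{\Gamma_i,x(L_i(\lambda))\}\,d\lambda$ be (4) with $\alpha=0$. If (P) holds and $\Gamma_i\le\Gamma^*$, then

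$$\Phi_i\ge\Phi_i^0,\qquad \Phi_i(p)=\Phi_i^0(p).\tag{A2}$$

The inequality follows from (A1). The two integrands coincide for $\lambda\ge\max_t\alpha_t\hat d_{it}$. Below this level, $L_i(\lambda)=\mathcal T$, so both integrands equal $\Gamma_i$ at $p$. Upper bounds on this shipper's term in (5) may therefore be proved with $\alpha=0$.

**Proof of Proposition 2.**

*Step 1 (sufficiency).* Let $Q\subseteq[0,1]^T$ be defined by the constraints $N_i(\lambda,x)\ge\Gamma_i$ whenever $N_i(\lambda,p)>\Gamma_i$, and $N_i(\lambda,x)\le\Gamma_i$ otherwise. Only finitely many distinct constraints occur. The polytope $Q$ contains $p$, and every $\Phi_i$ is affine on it.

Let $x$ be a vertex. Suppose two constraints of shipper $i$, at levels $\lambda<\lambda'$, are both tight. By (A1), their difference is a sum of non-negative terms of the forms $x_t$, $1-x_t$ and $1$. All these terms vanish, so $P_i(\lambda)$ and $P_i(\lambda')$ agree on the fractional coordinates of $x$.

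Those coordinates are therefore the unique solution of a system with integer right-hand side and at most one row per shipper. Total unimodularity makes this solution integral, so $x$ has no fractional coordinates. Expressing $p$ as a mixture of vertices gives a lottery with $\mathbb E\Phi_i(A)=\Phi_i(p)$ for all $i$.

*Step 2 (necessity).* Suppose the selection matrix with levels $\lambda_i$ has a square submatrix $M$, on rows $I$ and columns $J$, with $|\det M|\ge2$. Some column of $M^{-1}$ is not integral. Let $x$ be its fractional part, extended by zero outside $J$. Then $Mx_J$ is integral. Choose $\Gamma_i=N_i(\lambda_i,x)$ for $i\in I$.

Suppose $G=0$ at $p=x$. The integrands in (5) are non-negative and constant immediately to the right of each $\lambda_i$. An optimal lottery must therefore satisfy $N_i(\lambda_i,A)=\Gamma_i$ almost surely for all $i\in I$. Since $A\subseteq J$ and $M$ is invertible, the indicator of $A$ equals $x$, a contradiction. By continuity, $G>0$ at nearby points of $(0,1)^T$.

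*Step 3 (special cases).* Every $0/1$ matrix with two rows is totally unimodular, which proves (a).

For (b), retain in $Q$ only the constraints of the shippers below break-even, and add $x(\mathcal T)\le\lceil\Gamma^*\rceil$. For every other shipper, $\Delta_i=0$ implies that each $N_i(\lambda,\cdot)$ is either constant or at most $x(\mathcal T)\le\Gamma_i$. Thus $\Phi_i$ remains affine on $Q$. Two $0/1$ rows and an all-ones row form a totally unimodular matrix: use signs $(+,+,-)$ for all three and opposite signs for any two. Step 1 now applies.

For (c), use (A2) and note that the sets $L_i(\lambda)$ are intervals. □

**Proof of Proposition 3.** Let $\delta_t^{jk}$ be the cost of state $(z_t,w_t)=(j,k)$ minus that of $(0,0)$. The relaxed adversary maximises $\sum\delta_t^{jk}\xi_t^{jk}$ over $\xi\ge0$, subject to

$$\xi_t^{10}+\xi_t^{01}+\xi_t^{11}\le1,\qquad\sum_t(\xi_t^{10}+\xi_t^{11})\le\Gamma_d,\qquad\sum_t(\xi_t^{01}+\xi_t^{11})\le\Gamma_c .$$

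Monthly cost is an affine function plus a convex function of demand minus capacity. Both shocks increase that difference, so $\delta_t^{11}\ge\delta_t^{10}+\delta_t^{01}$. Lowering $\xi_t^{10}$ and $\xi_t^{01}$ by $\varepsilon$ and raising $\xi_t^{11}$ by $\varepsilon$ preserves the three constraints and loses nothing. Some optimum therefore uses at most one of $\xi_t^{10},\xi_t^{01}$ in each month. Delete an unused one.

The remaining matrix satisfies the Ghouila-Houri criterion. If both budget rows are selected, give them signs $+$ and $-$, respectively. Give a monthly row sign $-$ if it retains $\xi_t^{10}$, and $+$ otherwise. If at most one budget row is selected, give it sign $+$ and all monthly rows sign $-$. The relaxation thus has an integral optimum, which is a feasible binary scenario. By convexity, the true worst case is also attained at a binary scenario. □

**Proof of Proposition 5.**

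*Step 1 (elimination).* The construction is that of Tillé [13], with a partial last step. For $\ell\in[\Gamma^*,T]$, let $\pi_t^\ell=\min\{1,\rho_\ell p_t\}$, where $\rho_\ell$ is the least number making these values sum to $\ell$. Then $\pi^T=\mathbf 1$ and $\pi^{\Gamma^*}=p$.

Start from $\mathcal T$. Suppose the current set has integer size $\ell>\Gamma^*$ and marginals $\pi^\ell$. Put $\ell'=\max\{\ell-1,\Gamma^*\}$ and $\omega_t=1-\pi_t^{\ell'}/\pi_t^\ell\ge0$. Remove at most one month, choosing each present month $t$ with probability $\omega_t$.

This is well defined. Months with $\pi_t^\ell=1$ are always present, and all others have the same value $\omega_t=1-\rho_{\ell'}/\rho_\ell$. The total removal probability is therefore constant, and equals its mean $\ell-\ell'\le1$. The new marginals are $\pi^{\ell'}$. The process ends with a lottery $A$ of size at most $\lceil\Gamma^*\rceil$.

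*Step 2 (real roots).* A step changes the generating polynomial $g(x)=\mathbb E\prod_{t\text{ present}}x_t$ into

$$\tilde g=(1-\ell+\ell')g+\sum_t\omega_t\partial_tg .$$

Call a polynomial *stable* if it has no zero with all $\operatorname{Im}x_t>0$. The initial polynomial $\prod_tx_t$ is stable. If $g$ is stable and affine in each variable, then at each point of this domain $\partial_tg/g$ is either zero or $1/(x_t-\zeta)$ with $\operatorname{Im}\zeta\le0$. Hence $\operatorname{Im}(\tilde g/g)\le0$. By the open mapping theorem, a zero of $\tilde g/g$ would force $\tilde g\equiv0$, contradicting $\tilde g(\mathbf 1)=1$. Stability is thus preserved.

Identify the variables in $P$ and let the others tend to $1$. By Hurwitz's theorem, the generating polynomial of the count in $P$ has only real roots. At every stage, this count is therefore distributed as a sum of independent Bernoulli variables. Let $w_1,\dots,w_{\lceil\Gamma^*\rceil}$ be the parameters for $|A\cap P|$, padded with zeros if necessary. Their sum is $q\Gamma^*$, where $q=p(P)/\Gamma^*$.

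*Step 3 (one parameter is small).* Suppose $\theta>0$. The claim is that $\min_jw_j\le\theta q$. This is immediate if some $w_j=0$, and also if $P=\mathcal T$, when the parameters are $(1,\dots,1,\theta)$. Assume neither case holds.

Let $A'$ be the set of size $n+1$ before the last step. Let $X=|A'\cap P|$ have Bernoulli parameters $u_1,\dots,u_{n+1}$, and put $Z=n+1-X$. Since $\Pr(|A\cap P|=n+1)>0$, all $u_j$ are positive and $P$ contains every month with $\pi_t^{n+1}=1$.

Write $\rho=\rho_{n+1}\ge(n+1)/\Gamma^*$. Every month outside $P$ has marginal $\rho p_t$ in $A'$ and removal probability $\omega=1-1/\rho$. Consequently,

$$\bar u:=\frac{\sum_ju_j}{n+1}=1-\frac{\rho\,\Gamma^*(1-q)}{n+1}\le q<1,\qquad (n+1)\omega\ge1-\theta .\tag{A3}$$

Given $A'$, a month of $P$ is removed with probability $1-\theta-\omega Z$. Using $\prod_j(s-u_j)=\mathbb E[s^Z(s-1)^X]$, and the same identity for $A$, gives for $0\le s<\min_ju_j$

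$$\prod_j(s-w_j)=\mathbb E\Big[s^Z(s-1)^X\Big(1+\frac{1-\theta-\omega Z}{s-1}\Big)\Big]=\frac{\Psi(s)}{1-s}\prod_j(s-u_j),$$

where

$$\Psi(s)=\theta-s-\omega s\sum_j\frac{1-u_j}{u_j-s}.$$

Here $\Psi(0)>0$, and $\Psi(s)\to-\infty$ as $s\uparrow\min_ju_j<1$. Thus $\Psi$ has a zero $s\in(0,\min_ju_j)$, and this zero is one of the $w_j$.

The function $u\mapsto(1-u)/(u-s)$ is convex and decreasing for $u>s$. Jensen's inequality and (A3) yield

$$\theta-s\ge(1-\theta)\,s\,\frac{1-q}{q-s}.$$

After multiplication by $q-s>0$, this becomes $(1-s)(\theta q-s)\ge0$. Hence $s\le\theta q$.

*Step 4 (comparison).* Whether or not $\theta=0$, the $n$ largest $w_j$ sum to at least $nq$. The $j$ largest therefore sum to at least $jq$ for every $j\le n$. Thus $w$, padded with a zero if needed, majorises $(q,\dots,q,\theta q)$.

The remaining comparison is classical [16,17]. With $w_1+w_2$ and all other parameters fixed, the expectation of $\varphi$ of a Bernoulli sum is affine in $w_1w_2$. Its slope is an expected second difference of $\varphi$, which is non-negative. Moving two parameters closer together therefore cannot decrease the expectation. Finitely many such moves lead from $w$ to $(q,\dots,q,\theta q)$, which proves (8). □

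**Proof of Proposition 4.**

*Step 1 (budgets up to break-even).* Use the lottery of Proposition 5 in (5). Let $H(q)=\mathbb E\min\{\Gamma,Y(q)\}$. The law of $Y(q)$ is a mixture of $\mathrm{Binomial}(n,q)$ and $\mathrm{Binomial}(n+1,q)$ with weights $1-\theta$ and $\theta$. Hence $H$ is a mixture of Bernstein polynomials of non-decreasing concave functions. It is non-decreasing and concave, with $H(0)=0$ and $H(\Gamma/\Gamma^*)=(1-\beta)\Gamma$. By (8),

$$\mathbb E\min\{\Gamma,|A\cap P|\}\ge H\big(p(P)/\Gamma^*\big)\ge\big(1-\beta(\Gamma,\Gamma^*)\big)\min\{\Gamma,p(P)\}.\tag{A4}$$

Taking $P=L_i(\lambda)$, integrating and using (A2) gives the first sum in (7).

*Step 2 (larger budgets).* If $\Gamma_i>\Gamma^*$, then $|A|\le\Gamma_i$. The integrand in (5) thus vanishes for $\lambda\ge\max_t\alpha_t\hat d_{it}$. It also vanishes for $\lambda<\min_t\alpha_t\hat d_{it}$, where $N_i$ is constant. At other levels it is at most $\mathbb E(\mathbb EN_i-N_i)^+\le\frac12\sqrt{\operatorname{Var}N_i}$. By (8), $\operatorname{Var}N_i\le\lceil\Gamma^*\rceil/4$. This completes (a).

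*Step 3 (sharpness).* Take $\alpha=0$, $p_t=\Gamma^*/T$ and $q=\Gamma/\Gamma^*$. Introduce one shipper for each $P\subseteq\mathcal T$, with

$$b\hat d_{Pt}=q^{|P|}(1-q)^{T-|P|}\,\mathbf 1\{t\in P\}.$$

Then $\sum_P\Phi_P(A)=\mathbb E\min\{\Gamma,\mathrm{Binomial}(|A|,q)\}$. This is concave in $|A|$, since its increments $q\Pr(\mathrm{Binomial}(|A|,q)<\Gamma)$ do not increase. Every lottery has mean size $n+\theta$, so $R\le H(q)=(1-\beta)\Gamma$. Meanwhile,

$$\sum_PR_P=\mathbb E\min\{\Gamma,\Gamma^*\,\mathrm{Binomial}(T,q)/T\}\longrightarrow\Gamma\qquad(T\to\infty).$$

This proves (b).

*Step 4 (shape).* The vector $(q,\dots,q,\theta q)$, padded with zeros, majorises every vector with sum $\Gamma$ and entries in $[0,q]$. Step 4 of the preceding proof therefore gives monotonicity in $\Gamma^*$. At $\Gamma^*=\Gamma$, the variable $Y(1)$ is constant. The limit follows from Poisson convergence. □

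**Proof of Proposition 6.**

*Step 1 (upper bound in $\nu$).* For $q=\Gamma/\Gamma^*$, the variance of $Y(q)$ is at most $\Gamma$. It is also at most $n(1-q)+\theta\le2(\Gamma^*-\Gamma)$, and hence at most $2\nu$. Since $Y(q)-\Gamma$ is integer-valued with mean zero,

$$\Gamma\beta=\tfrac12\mathbb E|Y(q)-\Gamma|\le\tfrac12\min\{\sqrt{2\nu},2\nu\}\le\min\{\sqrt\nu,\nu\}.$$

*Step 2 (upper bound in $m$).* By (A2), take $\alpha=0$. For each shipper, order the months by decreasing $\hat d_{it}$. Let $K_i$ be the longest initial segment with $p(K_i)\le\Gamma$, so that $p(K_i)>\Gamma-1$.

Every vertex of $\{x\in[0,1]^T:x(K_i)=p(K_i)\ \forall i\}$ has at most $m$ fractional coordinates. Draw a random vertex $x$ with mean $p$, and include the months independently with probabilities $x_t$. Given $x$, the count $N=|A\cap K_i|$ has mean $p(K_i)$ and variance at most $m/4$. Put $\eta=1+\sqrt m/4$. Then

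$$\mathbb E(\Gamma-N)^+\le\eta,\qquad\mathbb E\big[(N-\Gamma)^+\mid t\in A\big]\le\eta\quad(t\in K_i).$$

The second inequality follows by conditioning on $x$ and separating month $t$ from the independent remainder.

Each level set $L=L_i(\lambda)$ is an initial segment. If $L\supsetneq K_i$, then $p(L)>\Gamma$ and the integrand in (5) is at most $\eta$. If $L\subseteq K_i$, the integrand is

$$\mathbb E(|A\cap L|-\Gamma)^+\le\Gamma^{-1}\,\mathbb E\big[|A\cap L|\,(N-\Gamma)^+\big]\le\eta\,p(L)/\Gamma .$$

Thus $S_m\le\eta/\Gamma\le\sqrt m/\Gamma$.

*Step 3 (form of the examples).* Take $\alpha=0$ and $b\hat d_{it}=\mathbf 1\{t\in B_i\}$ for sets $B_i$ with $p(B_i)=\Gamma$. Writing $D_i=|A\cap B_i|-\Gamma$, one has $R_i=\Gamma$, $\mathbb ED_i=0$ and

$$G=\min_{\text{lotteries}}\tfrac12\sum_i\mathbb E|D_i|.$$

Months outside all $B_i$ can be added to bring the total mass to $\Gamma^*$ and to ensure $T>\Gamma^*$. Values $p_t\in\{0,1\}$ are permitted by continuity, after mixing $p$ with the constant vector $\Gamma^*/T$. Shippers with zero deviations may also be added.

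*Step 4 (three shippers).* Put $\tau=\min\{1/2,\Gamma^*-\Gamma\}$. Use three months of mass $\tau$, one of mass $1-2\tau$, and $\Gamma-1$ of mass one. Let $B_i$ contain all of them except the $i$th of the first three.

Let $J$ count the first three months in $A$, and let $\xi$ indicate the fourth. Then $D_i=J-\mathbf 1\{i\in A\}+\xi-1$. Checking $J=0,1,2,3$ gives $J\le\sum_i(D_i^-+2D_i^+)$. Since $\mathbb EJ=3\tau$ and $\mathbb ED_i^-=\mathbb ED_i^+$, it follows that $G\ge\tau$. Hence

$$S_m\ge\frac{\tau}{3\Gamma}\ge\frac{\min\{1,\nu\}}{6\Gamma}.\tag{A5}$$

*Step 5 (many shippers).* Let $\ell=\min\{m-1,\lfloor2\nu\rfloor\}$. If $\ell<4096$, then $\min\{\sqrt m,\sqrt\nu,\nu\}\le64\min\{1,\nu\}$, and (A5) proves the lower bound.

Otherwise, use $\ell$ months of mass $1/2$ and $\Gamma$ months of mass one. Their total mass is at most $\Gamma^*$. Independently for each shipper, choose a uniformly random subset $W_i$ of even size from the first $\ell$ months. Complete it to $B_i$ with $\Gamma-|W_i|/2\ge0$ months of mass one.

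Fix a set $A$ containing all months of mass one. Put $\varepsilon_t=1$ on $A$ and $\varepsilon_t=-1$ elsewhere, so that $2D_i=\sum_{t\in W_i}\varepsilon_t$. Without the parity restriction, this sum is a shifted $\mathrm{Binomial}(\ell,1/2)$ variable, whose point probabilities are at most $1/\sqrt\ell$. The restriction at most doubles them. Therefore

$$\Pr\big(|D_i|\le\sqrt\ell/128\big)\le\Big(\frac{\sqrt\ell}{64}+1\Big)\frac2{\sqrt\ell}\le\frac1{16}.$$

The probability that this happens for at least $m/2$ shippers is at most $2^m16^{-m/2}=2^{-m}$. There are only $2^\ell<2^m$ sign patterns. Some choice of the $W_i$ thus satisfies $\sum_i|D_i|\ge m\sqrt\ell/256$ for every such $A$. Its relative gain is at least $\sqrt\ell/(512\Gamma)$. Since $\ell\ge4096$ and $\ell+1\ge\min\{m,\nu\}$, the lower bound in (9) follows. □
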